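# Beyond RIP: The Sample and Round Complexity of Differentially Private Federated Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms that release only noisy sums can privately learn an $s$-sparse linear model in dimension $p$ from roughly $\sqrt p$ clients, provided the design has the Restricted Isometry Property (RIP). We determine what happens without RIP. Let $\kappa$ bound the condition number of the unknown feature covariance, and let $\mu$ be the privacy budget. Throughout the high-dimensional regime $n\le cp/\mu$, the minimax excess risk of adaptive Gaussian aggregation protocols is $\widetilde\Theta(\min\{1,\kappa sp/(n\mu)^2\})$. In particular, arbitrary designs require $\Omega(p/\mu)$ clients even at constant sparsity. An efficient algorithm attains the minimax risk in $\widetilde O(\sqrt\kappa)$ rounds, and $\Omega(\min\{s,\sqrt\kappa\})$ rounds are necessary in high dimension. A new preconditioner removes the factor $\kappa$, given either $\widetilde O(p\sqrt s/\mu)$ clients or $O(s\log p)$ public unlabeled samples. Finally, we close the open $\sqrt p$ gap for non-interactive sparse regression in the local and shuffle models.

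## 1 Introduction

Sparsity makes regression possible when the number of samples $n$ is far below the number of features $p$. In differentially private federated learning (DP-FL), each sample belongs to a different client, and the server sees only noisy sums of client messages. Mulay and Lin (2024) showed that sparsity still helps. Their algorithm, SPriFed-OMP, recovers the support from $\mathrm{poly}(s)\sqrt{p\log p}$ clients when the restricted isometry constant is $O(1/\sqrt s)$. They left recovery without RIP open.

This question matters because real features are correlated. Without privacy, correlation is only a computational obstacle to prediction: best-subset selection has excess risk $O(s\log p/n)$ for every design. A DP-FL server may also use unlimited computation, and it may spend many rounds learning a preconditioner. One might therefore expect that about $\sqrt p$ clients always suffice.

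In this work, we show that they do not, and we find the cost up to logarithmic factors.

1. **Conditioning (Theorem 2).** For $n\le cp/\mu$, the minimax excess risk is $\widetilde\Theta(\min\{1,\kappa sp/(n\mu)^2\})$. A small constant risk thus takes $\widetilde\Theta(\sqrt{\kappa sp}/\mu)$ clients when $\kappa\le p/s$, and $\Omega(p/\mu)$ clients otherwise. The lower bound allows nonlinear queries, any number of rounds, and reuse of every client in every round.
2. **Rounds (Theorem 3).** In high dimension, even constant risk requires $\Omega(\min\{s,\sqrt\kappa\})$ rounds.
3. **Arbitrary designs (Theorem 4).** With $\widetilde O(p\sqrt s/\mu)$ clients, the factor $\kappa$ disappears. With $O(s\log p)$ public feature vectors, $\widetilde O(\sqrt{sp}/\mu)$ clients suffice for every covariance.
4. **One round (Theorem 5).** Without interaction, the privacy term of the estimation error is linear in $p$ even for well-conditioned designs. This also holds in the local and robust shuffle models, where it matches the known upper bounds.

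### 1.1 Related Work

**Lower bounds without a trusted server:** Cheu and Ullman (2021) proved an $\Omega(\sqrt p)$ bound for selection in the robust shuffle model. Asi et al. (2026) proved such a bound for adaptive Gaussian aggregation, the model studied here, by reducing to the local model. Section 6 explains why that reduction cannot give our $\Omega(p)$ bound.

**Private sparse regression:** For non-interactive local privacy, Zhu et al. (2024) placed the $\ell_2$ error between $\sqrt{sp}/(\sqrt n\varepsilon)$ and $p\sqrt s/(\sqrt n\varepsilon)$, up to logarithms. Zhang et al. (2026) obtained the analogous shuffle bounds, with $n\varepsilon$ in the denominator, and left the gap open. We show that both upper bounds are tight. With a trusted curator, see Gu and Cai (2026) for support recovery and Brown et al. (2024) for dense regression with no condition number dependence.

**Conditioning and interaction:** Without privacy, a restricted-eigenvalue factor is unavoidable for efficient sparse estimators, under a complexity assumption (Zhang et al., 2014). In DP-FL we find that the loss is information-theoretic. Hidden negative correlations, which we use, also underlie the computational lower bounds of Kelner et al. (2024) and Buhai et al. (2024). Round lower bounds for restricted classes of distributed algorithms appear in Arjevani and Shamir (2015) and Smith et al. (2017).

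Section 2 gives the model, Section 3 the algorithms, and Section 4 their privacy. Section 5 states the main results and Section 6 outlines the lower bounds. Complete proofs are in the appendix.

## 2 System Model

Client $i\in[n]$ holds $z_i=(x_i,y_i)$, drawn independently from a distribution $P$ under which $y=\langle\alpha_*,x\rangle+\xi$ and $\mathbb E[\xi\mid x]=0$. Write $\Sigma=\mathbb E xx^\top$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. The excess risk of an estimate is $\Delta R=\|\hat\alpha-\alpha_*\|_\Sigma^2$.

**Assumption 1 [The class $\mathcal P(s,\kappa)$].** We have $\|\alpha_*\|_0\le s$, $\|\alpha_*\|_\Sigma\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. For a fixed, sufficiently large absolute constant $K$, the subgaussian norms satisfy $\|\xi\|_{\psi_2}\le K$ and $\|\langle w,x\rangle\|_{\psi_2}\le K\|w\|_\Sigma$ for all $w$.

The server knows $s$ and $\kappa$, but not $\Sigma$.

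**Definition 2.1 [Gaussian aggregation protocol].** In round $t\le T$, the server uses $Y_1,\dots,Y_{t-1}$ to choose measurable maps $\phi_{t,i}$ with values in $\mathbb R^d$, for any finite $d$. It receives
$$Y_t=\sum_{i=1}^n\phi_{t,i}(z_i)+Z_t,\qquad Z_t\sim\mathcal N(0,I_d).$$
The protocol has *budget* $\mu\in(0,1]$ if $\sum_t\|\phi_{t,i}(z)\|_2^2\le\mu^2$ for every $i$, $z$ and transcript.

Suppose an algorithm composes Gaussian mechanisms on sums to obtain $\mu$-Gaussian differential privacy ($\mu$-GDP). After centering each query and normalizing its noise, it has this form. SPriFed-OMP and full-batch private gradient descent are examples. Random coins are allowed, and our lower bounds condition on them.

**Definition 2.2 [One-round local and shuffle protocols].** Each client independently randomizes its sample into messages, possibly using public coins. The protocol is *$(\varepsilon,\delta)$-local* if each client's messages are $(\varepsilon,\delta)$-DP. It is *robustly $(\varepsilon,\delta)$-shuffle private* if the server sees only the multiset of messages, and the multiset sent by any $n/2$ or more clients is $(\varepsilon,\delta)$-DP.

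Throughout, $c,C>0$ are absolute constants and $p\ge C$. The notation $\widetilde O$ hides powers of $\log(np\kappa)$, and $Q[f]=\int f\,dQ$. We set
$$\nu=\frac{\sqrt{sp}}{n\mu}+\sqrt{\frac sn},\qquad L=C\log(np\kappa),\qquad \Lambda=L^{C}.$$

## 3 The Algorithms

Both algorithms use one primitive. In $\mathrm{AVG}(f,B,\mu')$, each of $n_0$ participating clients clips $f(z_i)$ to Euclidean norm $B$. The server learns the average, plus Gaussian noise of standard deviation $B/(n_0\mu')$ per coordinate.

**Accelerated recovery:** The loss is smooth in $\ell_2$, whereas the privacy noise is small in $\ell_\infty$. To use both facts, we run the accelerated stochastic method AC-SA (Lan, 2012) in the norm
$$\|w\|_\circ^2=\|w\|_2^2+\|w\|_q^2/s,\qquad q=1+1/\log p.$$
Restarting for sparse problems follows Agarwal et al. (2012) and Juditsky et al. (2023). Let $F(\alpha)=\frac1n\sum_i\mathrm{hub}(y_i-\langle\alpha,x_i\rangle)$, where $\mathrm{hub}$ is the Huber loss with threshold $L$.

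> **Algorithm 1.** Let $H=\lceil20\sqrt{\kappa\Lambda}\rceil$ and $D_j=2^{-j}\sqrt\kappa$. Let $J$ be the number of $j\ge0$ with $D_j\ge200\Lambda\kappa\nu$. Set $\beta=\hat\alpha=0$. For $j=0,\dots,J-1$:
>
> 1. Run $H$ steps of AC-SA on $F$ over $\{\alpha:\|\alpha-\beta\|_\circ\le2D_j\}$. Obtain each gradient from all clients by AVG, with $B=L^2\sqrt p$ and $\mu'=\mu/\sqrt{HJ}$.
> 2. Let $\hat\alpha$ be the result, and let $\beta$ keep its $s$ entries of largest magnitude.
>
> Return $\hat\alpha$.

### 3.1 A Preconditioner for Arbitrary Designs

We do not need to whiten all of $x$. It is enough to find a matrix $M$ that agrees with $\Sigma$ on sparse vectors and satisfies $\operatorname{tr}(M^{-1}\Sigma)\le p$. The second condition controls the sensitivity, and it follows from maximizing the determinant.

Let $\mathrm{MAXDET}(\widetilde\Sigma,M')$ maximize $\det M$ over all $M\succeq0$ with
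$$|w^\top(\widetilde\Sigma-M)w|\le\tfrac1{100}\,w^\top(M'+M)w\quad\text{for every $3s$-sparse }w.\tag{1}$$
It returns $I$ if no positive definite matrix is feasible. This construction draws on covariance selection (Dempster, 1972), recursive private preconditioning (Kamath et al., 2019), and preconditioning by public data (Bie et al., 2022).

> **Algorithm 2.** If $\Lambda\nu>1/10$, return $0$. Otherwise let $J=\lceil\log_2(n\kappa)\rceil+3$ and split the clients into $2J$ equal batches. Each call to AVG uses a new batch.
>
> 1. *With public data:* let $\widetilde\Sigma$ be its empirical second moment, and set $M=\mathrm{MAXDET}(\widetilde\Sigma,0)$.
>    *Without public data:* set $M=I$ and repeat the following $J$ times. Compute $G=\mathrm{AVG}(M^{-1/2}xx^\top M^{-1/2},L^2p,\mu)$, and replace $M$ by $\mathrm{MAXDET}(M^{1/2}GM^{1/2},M)$.
> 2. Set $\beta=0$ and repeat the following $J$ times. Compute $g=\mathrm{AVG}(M^{-1/2}x(y-\langle\beta,x\rangle),L^2\sqrt p,\mu)$, and replace $\beta$ by an $s$-sparse minimizer of $\alpha\mapsto\|M^{1/2}(\alpha-\beta)-g\|_2$.
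>
> Return $\hat\alpha=\beta$.

Algorithm 1 runs in polynomial time. Algorithm 2 enumerates $p^{O(s)}$ supports.

## 4 Privacy Analysis

**Theorem 1.** *Algorithms 1 and 2 are Gaussian aggregation protocols with budget $\mu$. Their transcripts are $2\mu$-GDP for arbitrary client data.*

*Proof.* A call to AVG is a query with $\|\phi_{t,i}\|_2\le\mu'$, and hence sensitivity at most $2\mu'$. For each client, the squares of these bounds $\mu'$ sum to at most $\mu^2$. The Gaussian mechanism and the composition theorem of Dong et al. (2022) give the claim. ∎

## 5 Accuracy of Private Sparse Recovery without RIP

**Theorem 2 [Minimax risk].**

*(a) For every $P\in\mathcal P(s,\kappa)$, Algorithm 1 uses $\widetilde O(\sqrt\kappa)$ rounds and has $\Delta R\le\min\{1,\widetilde O(\kappa\nu^2)\}$ with probability at least $0.9$.*

*(b) Let $3\le s\le p$, $\kappa\ge12$ and $n\le cp/\mu$. For every Gaussian aggregation protocol with budget $\mu$, there is a Gaussian $P\in\mathcal P(s,\kappa)$ on which, with probability at least $1/2$,*
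$$\Delta R\ge c\min\Big\{1,\frac{\kappa sp}{n^2\mu^2}\Big\}.$$

*Remark (Tightness and support recovery):* When $n\le p/\mu$, we have $\nu^2\le4sp/(n\mu)^2$, so the two bounds match. The final sparse iterate of Algorithm 1 satisfies $\|\beta-\alpha_*\|_2=\widetilde O(\kappa\nu)$. Thresholding it recovers the support whenever every nonzero coefficient exceeds twice this bound.

**Theorem 3 [Number of rounds].** *Let $1\le T<s$, $12T^2\le\kappa$ and $1\le n\mu\le cp/T^4$. For every $T$-round Gaussian aggregation protocol with budget $\mu$, there is a bounded, noiseless $P\in\mathcal P(s,\kappa)$ on which $\Delta R>1/4$ with probability at least $1/2$.*

Thus, when $s>\sqrt\kappa$ and $n\mu\le cp/\kappa^2$, Algorithm 1 is optimal in both risk and rounds, up to logarithms.

**Theorem 4 [Arbitrary designs].** *For every $P\in\mathcal P(s,\kappa)$, Algorithm 2 uses $O(\log(n\kappa))$ rounds and has $\Delta R=\widetilde O(\nu^2)$ with probability at least $0.9$, under either of these conditions:*

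1. *The server has $Cs\log p$ independent public samples of $x$.*
2. *The number of clients satisfies $n\ge\Lambda p\sqrt s/\mu$.*

*Remark (A phase transition):* For polylogarithmic $s$, the optimal risk loses its factor $\kappa$ within a polylogarithmic window around $n=p/\mu$. Under condition 1, the proof uses no eigenvalue bound, so one may set $\kappa=1$ in the algorithm for any $\Sigma\succ0$.

**Theorem 5 [One round].** *Let $2\le s\le p/100$, $n\ge C$, $\varepsilon\le1$ and $\delta\le1/n$. Put $N=\sqrt n\,\varepsilon$ for local protocols, $N=n\varepsilon$ for robust shuffle protocols, and $N=n\mu$ for Gaussian aggregation. For every one-round protocol, there is a $P\in\mathcal P(s,4)$ on which, with probability at least $1/2$,*
$$\|\hat\alpha-\alpha_*\|_2\ge c\min\Big\{\frac1{\sqrt s},\frac{p\sqrt s}{N}\Big\}.$$
*This $P$ has $\|x\|_\infty\le1$, $|y|\le1$, $\|\alpha_*\|_1\le1$, and $\|\Sigma w\|_\infty\ge\|w\|_\infty/4$ for all $w$.*

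*Remark:* The last conditions place $P$ in the class for which Zhang et al. (2026) prove their upper bound. The extra $\sqrt p$ in that bound, and in the bound of Zhu et al. (2024), is therefore necessary.

## 6 Proof Sketch of the Lower Bounds

A small example shows why the exponent of $p$ doubles. Let $r_0,\dots,r_p$ be random signs and let $y=r_0$. Put $x_j=r_0+r_j$ for the first half of the features and $x_j=r_0-r_j$ for the second half. The signs are independent, except that $r_j=r_{j'}$ for one hidden pair with an index in each half. Then $y=(x_j+x_{j'})/2$, yet every feature is equally correlated with $y$. The server must search among $p^2/4$ pairs, and the square root of this number is of order $p$.

The difficulty is to prove this when clients are reused. Simulating the protocol locally lets each client disclose about $n\mu^2$ bits. For $\mu=1$, that is enough to find the pair with $\widetilde O(p^{2/3})$ clients, so local simulation loses too much. Changing one client at a time has a different problem. Its effect depends on the realized noise, which is hidden from the server but correlated with later queries.

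We give the analysis a second, independently noised copy of each sum. The effect of one client then depends on the sum $Z+Z'$ of the two noises, while the difference $Z-Z'$ is observable. We bound that effect by a function with a Lipschitz logarithm, whose values at $Z+Z'$ and $Z-Z'$ are comparable by symmetry. The resulting Lemma 6 reduces each interactive lower bound to a second-moment calculation.

Theorem 2(b) hides nearly collinear triples of features. Theorem 3 hides a chain, modeled on the tridiagonal quadratic of Nesterov (2004), of which each round exposes one link. Theorem 5 hides both a dominant feature and its correlations with the rest of the support.

## 7 Conclusion

We determined the minimax risk of sparse regression from Gaussian-noised sums throughout the high-dimensional regime. Poor conditioning costs a factor $\kappa$ in risk and about $\sqrt\kappa$ rounds, and a few public feature vectors remove both costs. Three questions remain open. We do not know the risk for $p\ll n\mu\ll p\sqrt s$, or whether Theorem 4 can be achieved in polynomial time. We also have not extended the multi-round lower bounds beyond Gaussian aggregation.

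## A Indistinguishability under Gaussian Aggregation

Let $Z'$ be an independent copy of $Z=(Z_t)_t$, and put $W=Z-Z'$. The *augmented view* is $V=(Y,W)$, and $V_P$ denotes its law on data from $P$. Knowing $V$ is equivalent to knowing $(Y,Y')$, where $Y'_t=\sum_i\phi_{t,i}(z_i)+Z'_t$.

Let $\phi_i(z)$ be the concatenation of the $\phi_{t,i}(z)$ over $t$. Define the Hilbert-space-valued features
$$\Psi_i(z)=(g_i(z)-1)\oplus\bigoplus_{j\ge1}g_i(z)\big(\phi_i(z)/2\big)^{\otimes j},\qquad g_i(z)=e^{\langle\phi_i(z),W\rangle-\|\phi_i(z)\|^2}.$$
They are determined by $Y_1,\dots,Y_{T-1}$ and $W$.

**Lemma 6.** *(a) For each fixed $z$ and any data distribution, $\mathbb E\|\Psi_i(z)\|^2\le9\mu^2$.*

*(b) For all distributions $P,P'$ and all $h>0$,*
$$\mathrm{TV}(V_P,V_{P'})\le Cnh+\Pr\nolimits_P\Big(\frac1n\sum_i\big\|(P'-P)[\Psi_i]\big\|^2>h^2\Big).$$

*Proof.* (a) The vector $W_t\sim\mathcal N(0,2I)$ is independent of the past, which determines $\phi_{t,i}$. The exponential martingale therefore gives $\mathbb Eg_i(z)=1$ and $\mathbb Eg_i(z)^2\le e^{2\mu^2}$. Hence
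$$\mathbb E\|\Psi_i(z)\|^2\le e^{2\mu^2}-1+e^{2\mu^2}\mu^2/3\le9\mu^2.$$

(b) For a fixed transcript $Y$, define
$$f_i(w)=(P'-P)\big[e^{\langle\phi_i,w\rangle-\|\phi_i\|^2}\big],\qquad m_i(w)^2=\sum_{j\ge0}4^{-j}\|\nabla^jf_i(w)\|^2,$$
with Hilbert–Schmidt norms. The series converges because $\|\phi_i\|\le1$. We have $|f_i|\le m_i$ and $m_i(W)=\|(P'-P)[\Psi_i]\|$.

Differentiating shifts the index $j$ by one, so $\|\nabla(m_i^2)\|\le4m_i^2$. Thus either $m_i\equiv0$ or $\log m_i$ is $2$-Lipschitz.

Let $P_u=P+u(P'-P)$ for $u\in[0,1]$. Let $\mathbb E^{(i)}$ denote expectation when client $i$ contributes zero and the others have law $P_u$. If client $i$ holds $z$ instead, the law of $(z_{-i},Y,Y')$ is multiplied by the density
$$\mathcal L(z)=e^{\langle\phi_i(z),Z+Z'\rangle-\|\phi_i(z)\|^2}.$$
Here $Z$ and $Z'$ stand for $Y$ and $Y'$ minus the other clients' contributions. Probabilities are affine in each client's law. So, for any event $E$ determined by $V$,
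$$\frac d{du}\Pr\nolimits_{P_u}(E)=\sum_i\mathbb E^{(i)}\big[\mathbf 1_E\,f_i(Z+Z')\big].\tag{2}$$

Put $\rho=m_i(Z+Z')/m_i(Z-Z')$, with $\rho=1$ if $m_i\equiv0$. Under $\mathbb E^{(i)}$, conditioning on $(z_{-i},Z)$ fixes the function $m_i$ and leaves $Z'$ standard Gaussian. As a function of $Z'$, $\log\rho$ is odd and $4$-Lipschitz. Gaussian concentration gives $\mathbb E^{(i)}\rho^4\le e^{128}$.

Let $\bar{\mathcal L}=P_u[\mathcal L]$. Jensen's inequality and the exponential martingale give $\mathbb E^{(i)}\bar{\mathcal L}^{-2}\le e^{6\mu^2}$. By Hölder's inequality,
$$\mathbb E^{(i)}\big[\mathbf 1_Em_i(W)\rho\big]\le\big(\mathbb E^{(i)}[\bar{\mathcal L}\,\mathbf 1_Em_i(W)^2]\big)^{1/2}\big(\mathbb E^{(i)}\rho^4\big)^{1/4}\big(\mathbb E^{(i)}\bar{\mathcal L}^{-2}\big)^{1/4}.$$
The right side is at most $C\big(\mathbb E_{P_u}[\mathbf 1_Em_i(W)^2]\big)^{1/2}$.

Let $\mathcal G=\{\sum_im_i(W)^2\le nh^2\}$. If $E\subseteq\mathcal G$, then Cauchy–Schwarz bounds the absolute value of (2) by $Cnh$. Integrating over $u$, an arbitrary event $E$ satisfies $\Pr_P(E)-\Pr_{P'}(E)\le\Pr_P(\mathcal G^c)+Cnh$. ∎

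Controlling a function by a weighted sum of its derivatives is an idea from Gaussian pseudorandomness; see Kelley and Meka (2022). The next lemma is the usual correlation argument for statistical queries (Feldman et al., 2017).

**Lemma 7.** *Let $Q$ be a distribution, let $v$ be uniform on a finite set, and let $\ell_v\in L^2(Q)$. Suppose that*
$$\mathbb E_v\,Q[\ell_vg]^2\le\lambda\,Q[g^2]\quad\text{for all }g\in L^2(Q).\tag{3}$$
*If the $\Psi_i$ are independent of $v$, then for $h=(\lambda\mu^2/n)^{1/3}$,*
$$nh+\Pr\Big(\frac1n\sum_i\|Q[\ell_v\Psi_i]\|^2>h^2\Big)\le10\,(n^2\mu^2\lambda)^{1/3}.$$
*Condition (3) always holds with $\lambda=\max_v\mathbb E_{v'}|Q[\ell_v\ell_{v'}]|$.*

*Proof.* Apply (3) to each coordinate of $\Psi_i$. Then use Lemma 6(a) and Markov's inequality. For the last claim, bound the top eigenvalue of the Gram matrix of the $\ell_v$ by its largest absolute row sum. ∎

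## B Proof of Theorem 2(b)

**The instance.** For a small constant $c_0$, set
$$k=\min\{\lfloor s/3\rfloor,\lfloor p/100\rfloor\},\quad\eta^2=\max\{3/\kappa,1/p\}\le\tfrac14,\quad a^2=\min\Big\{\frac1{2k},\frac{c_0p}{\eta^2n^2\mu^2}\Big\}.$$
Choose disjoint triples $S_1,\dots,S_k\subset[p]$ uniformly at random. Let $y\sim\mathcal N(0,1)$, and for each triple $S$ put
$$t_S=ay+\sqrt{1-a^2}\,\zeta_S,\qquad x_S=w_S+\frac{\eta\,t_S}{\sqrt3}\mathbf 1.$$
Here $\zeta_S\sim\mathcal N(0,1)$ and $w_S\sim\mathcal N\big(0,\frac{3-\eta^2}2(I-\mathbf{11}^\top/3)\big)$, all independent. The remaining features are independent standard Gaussians. Every feature has variance one.

The vector $(t_S)_S$ has covariance $(1-a^2)I+a^2\mathbf{11}^\top$, whose eigenvalues lie in $[1/2,3/2]$. Therefore
$$\mathbb E[y\mid x]=\theta\sum_St_S,\qquad\theta=\frac a{1-a^2+ka^2}\ge\frac{2a}3,$$
and the eigenvalues of $\Sigma$ lie in $[\eta^2/2,3/2]$. Multiplying $x$ by $\sqrt{2/3}$ gives a member of $\mathcal P(s,\kappa)$. This rescaling does not affect the achievable risk, so we omit it.

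**One triple is invisible.** Fix $S_1,\dots,S_{k-1}$, and let $Q$ be the law in which only these triples are planted. Planting $S_k=S$ multiplies $Q$ by a density $1+\ell_S(x_S,y)$. Integrating out unshared coordinates gives
$$Q[\ell_S\ell_{S'}]=\chi^2\big(\text{planted law of }(x_{S\cap S'},y)\,\big\|\,\mathcal N(0,I)\big).$$
A centered Gaussian with covariance eigenvalues $\gamma_j\in(0,2)$ has $1+\chi^2=\prod_j(\gamma_j(2-\gamma_j))^{-1/2}$. Within a triple, $\mathrm{Cov}(x_j,y)=\eta a/\sqrt3$ and $\mathrm{Cov}(x_j,x_{j'})=(\eta^2-1)/2$. There are four cases for $|S\cap S'|$:

- For size $0$, we have $\chi^2=0$.
- For size $1$, we have $\chi^2\le\eta^2a^2$.
- For size $2$, all eigenvalues lie in $[1/5,3/2]$, so $\chi^2\le C$.
- For size $3$, three eigenvalues lie in $[1,3/2]$ and the fourth lies in $[2\eta^2/5,1/4]$, so $\chi^2\le C/\eta$.

An intersection of size $j$ has probability at most $Cp^{-j}$. Thus (3) holds with
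$$\lambda\le C\Big(\frac{\eta^2a^2}p+\frac1{p^2}+\frac1{\eta p^3}\Big)\le C\Big(\frac{c_0}{n^2\mu^2}+\frac1{p^2}\Big).$$
Under $Q$, the features $\Psi_i$ are independent of $S_k$. Apply Lemma 6(b) with $P=Q$, followed by Lemma 7. For small $c_0$ and $c$, planting $S_k$ changes the output law by at most $0.1$ in total variation, on average.

**Accuracy would reveal it.** Let $\hat\theta_S=\eta\mathbf 1^\top\hat\alpha_S/\sqrt3$. Then
$$\Delta R\ge\tfrac12\sum_{l\le k}(\hat\theta_{S_l}-\theta)^2+\sum_{j\notin\bigcup_lS_l}\hat\alpha_j^2.$$
Let $\hat S=\{j:\hat\alpha_j\ge\theta/(2\sqrt3\eta)\}$, and suppose $\Delta R\le k\theta^2/100$. Then at least $0.92k$ triples have $\hat\theta_S\ge\theta/2$, and each of them meets $\hat S$. At most $0.03k$ indices of $\hat S$ lie outside the triples, so $|\hat S|\le4k$.

Suppose this accuracy had probability at least $1/2$ on every instance. By symmetry, the event $\{|\hat S|\le4k,\ \hat S\cap S_k\ne\emptyset\}$ would have probability at least $0.46$. Under $Q$, its probability is at most $12k/(p-3k)<0.13$. This contradicts the total variation bound.

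Finally, $k\theta^2\ge c\min\{1,\kappa sp/(n\mu)^2\}$. When $\eta^2=1/p$, this uses $n\mu\le p$. ∎

## C Proof of Theorem 3

**The instance.** Let $k=T+1$ and $b=\lfloor p/k\rfloor$. Fix disjoint blocks $B_1,\dots,B_k\subset[p]$ of size $b$, and draw $j_l\in B_l$ uniformly and independently. For independent uniform signs $r_0,\dots,r_T$, set
$$y=r_0,\qquad x_{j_1}=\frac{r_0}{\sqrt T}-r_1,\qquad x_{j_l}=r_{l-1}-r_l\ \ (2\le l\le T),\qquad x_{j_k}=r_T.$$
The other features in $B_l$ are independent copies of $x_{j_l}$. Features outside the blocks are independent signs. Then $y=\sqrt T\sum_lx_{j_l}$.

The map $r\mapsto(x_{j_l})_l$ has norm at most $2$, and its inverse has squared Frobenius norm at most $3T^2$. So $x/2$ has covariance eigenvalues in $[1/(12T^2),1]$. It is a linear image of independent signs, so it satisfies Assumption 1. We again omit the rescaling.

**Each round exposes one link.** Let $P_t$ be the law in which $(y,x_{j_1},\dots,x_{j_t})$ has its true distribution, and all other features are independent with their true marginals. Thus $P_k$ is the true law. Let $e_t$ be the total variation distance between the first $t$ rounds of the augmented view under $P_k$ and under $P_t$, averaged over the indices. We have $e_0=0$.

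Fix $t\le T$ and $j_1,\dots,j_{t-1}$. Let $v=(j_t,\dots,j_k)$, $Q=P_{t-1}$ and $\ell_v=d(P_k-P_t)/dQ$. Suppose $v$ and $v'$ agree exactly on a set $A$ of positions. Then $Q[\ell_v\ell_{v'}]$ is the squared $L^2(Q)$ distance between the densities, under $P_k$ and $P_t$, of
$$\big(y,\ x_{j_1},\dots,x_{j_{t-1}},\ (x_{j_l})_{l\in A}\big).$$

This distance vanishes when $|A|\le1$. For $A\subseteq\{t\}$, this is the definition of $P_t$. For $A=\{l\}$ with $l>t$, it holds because $x_{j_l}$ does not involve $r_0,\dots,r_{t-1}$.

In general, both densities are at most $4^{|A|}$, since each value of a feature has probability at least $1/4$. The hypothesis gives $4k\le b$, so (3) holds with
$$\lambda\le2\sum_{m\ge2}\binom km(4/b)^m\le CT^4/p^2.$$

Apply Lemma 6(b) to the first $t$ rounds, with $P=P_k$ and $P'=P_t$. The features depend only on the first $t-1$ rounds of $V$ and on the independent noise $W_t$. We may therefore evaluate the probability in that lemma under $Q$, at an average cost of $e_{t-1}$. Under $Q$, the features are independent of $v$. Lemma 7 gives
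$$e_t\le e_{t-1}+C(n^2\mu^2T^4/p^2)^{1/3}.$$
Hence $e_T\le C(n^2\mu^2T^7/p^2)^{1/3}\le0.1$.

**The last link is needed.** The features $x_{j_1},\dots,x_{j_T}$ span the same space as the variables $r_0/\sqrt T-r_l$ for $1\le l\le T$. The best linear predictor of $y$ from them has squared error $1/2$.

Suppose $\Delta R\le1/4$. Then $|\hat\alpha_{j_k}|\ge1/\sqrt2-1/2>1/5$. The irrelevant features are independent with variance at least one, so at most six of them have $|\hat\alpha_j|\ge1/5$. The output therefore determines a list of at most seven indices of $B_k$ that contains $j_k$.

Under $P_T$, the output is independent of $j_k$. So $\Pr(\Delta R\le1/4)\le7/b+e_T<1/2$, on average over the instances. ∎

## D Proof of Theorem 5

**The instance.** Let $k=s-1$ and $a=c_0\min\{1/k,p/N\}$, with $c_0\le1/8$ small. Draw an index $j_0$ uniformly from the first half of the features, and a $k$-set $S$ uniformly from the second half. Put $t=a\sum_{j\in S}x_j$.

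Let $U$ be uniform on $\{\pm1\}^{p+1}$, and let $P_1$ have $U$-density
$$(1-2x_{j_0}t)\big(1+y(x_{j_0}/2+t)\big)=1-2x_{j_0}t+yx_{j_0}(1/2-2t^2).$$
This density is at least $1/4$, and $\mathbb E[y\mid x]=x_{j_0}/2+t$.

Each client draws from $P_1$ with probability $1/3$, and otherwise holds $(0,0)$. Then $3\Sigma-I$ has absolute row sums at most $2ka\le1/4$. The density is bounded, so $x$ is subgaussian, and all the stated conditions hold.

Condition on the set $I_0$ of clients holding $(0,0)$. It is independent of $(j_0,S)$, and $|I_0|\ge n/2$ with probability at least $0.99$.

**Removing one feature.** Write $S=S'\cup\{j\}$, fix $S'$, and let $t'=a\sum_{l\in S'}x_l$. Resampling $x_j$ uniformly turns $P_1$ into a law $P_0$ that does not depend on $j$ and has density at least $1/4$. The two densities differ by
$$\ell_v=-2a\,x_{j_0}x_j\,(1+2yt'),\qquad v=(j_0,j).$$
We have $|\ell_v|\le3a$ and $U[\ell_v]=0$. Parseval's identity, applied to $(1+2yt')g$, gives (3) with $Q=U$ and $\lambda=Ca^2/p^2$.

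We claim that replacing $P_1$ by $P_0$ changes the output law by at most $0.1$ in total variation, on average over $v$.

*Gaussian aggregation.* In a single round, the features $\Psi_i$ depend only on $W$. Apply Lemmas 6 and 7 to the clients outside $I_0$.

*Local and shuffle protocols.* For $i\notin I_0$, let $K_i(z)$ be the law of client $i$'s messages in the local model. In the shuffle model, let it be the law of the multiset sent by $I_0\cup\{i\}$, following the dilution idea of Cheu and Ullman (2021). In both cases, $K_i$ is $(\varepsilon,\delta)$-DP in $z$ and does not depend on $v$.

For $\omega\sim K_iU$, let $g_\omega(z)=\frac{dK_i(z)}{dK_iU}(\omega)$. Let $\bar g_\omega$ be $g_\omega$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Privacy gives $\mathbb E_\omega|g_\omega(z)-\bar g_\omega(z)|\le2\delta$ for every $z$. Write $U[\ell_vg_\omega]=A+B$, where $A=U[\ell_v(\bar g_\omega-1)]$. By (3) and $U[g_\omega]=1$,
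$$\mathbb E_vA^2\le Ca^2\varepsilon^2/p^2,\qquad\mathbb E_\omega|B|\le6a\delta,\qquad|B|\le9a.$$

In the shuffle model, change one client at a time. Adding the remaining clients' messages is post-processing. The total variation distance is therefore at most $\sum_i\mathrm{TV}(K_iP_1,K_iP_0)$, whose average is at most $Cna(\varepsilon/p+\delta)$.

In the local model, the Kullback–Leibler divergence is at most $\sum_i\chi^2(K_iP_1\|K_iP_0)$. Since $K_iP_0\ge K_iU/4$, its average is at most $Cna^2(\varepsilon^2/p^2+\delta)$. Pinsker's inequality and a small $c_0$ now give the claim in both models.

**Conclusion.** Let $\hat S$ consist of the indices $l$ in the second half with $\hat\alpha_l\ge a/2$. If $\|\hat\alpha-\alpha_*\|_2\le a\sqrt k/10$, then $|\hat S|\le2k$ and $|\hat S\cap S|\ge0.96k$. If this accuracy had probability at least $1/2$ on every instance, the event $\{|\hat S|\le2k,\ j\in\hat S\}$ would have probability at least $0.48$. Under $P_0$ it has probability at most $0.05$, a contradiction. ∎

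## E Proofs of the Upper Bounds

We use two standard consequences of Assumption 1 (Vershynin, 2018, Chapters 2 and 4). The first uses a union bound over supports.

- **(F1)** For $n_0\ge Cs\log p$ samples, with probability at least $1-2e^{-cn_0}$, the empirical second moment satisfies $|w^\top(\widehat\Sigma-\Sigma)w|\le\|w\|_\Sigma^2/100$ for all $3s$-sparse $w$.
- **(F2)** If $M$ is independent of $x$ and $\operatorname{tr}(M^{-1}\Sigma)\le p$, then $\|M^{-1/2}x\|_2\le L\sqrt p$ with probability at least $1-2e^{-cL^2}$.

### E.1 Proof of Theorem 2(a)

We use the following theorem of Lan (2012). Let $F$ be convex and $C$-smooth in some norm on a compact convex set. Let a differentiable prox function be $1$-strongly convex in that norm, with oscillation at most $\Omega^2$ on the set. If the gradient noise is unbiased and its dual norm has second moment at most $\sigma^2$, then $H$ steps of AC-SA have expected suboptimality $O(\Omega^2/H^2+\Omega\sigma/\sqrt H)$.

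If $J=0$, then $\Delta R\le1=\widetilde O(\kappa\nu^2)$. Otherwise $n\ge\Lambda^2s$ and $J\le\log_2n$. By (F2) with $M=I$, with high probability no gradient is ever clipped.

Note that $\|w\|_1\le e\|w\|_q\le e\sqrt s\|w\|_\circ$. Splitting $w$ into blocks of $s$ entries by magnitude and applying (F1) gives
$$(w^\top\widehat\Sigma w)^{1/2}\le2\big(\|w\|_2+\|w\|_1/\sqrt s\big)\le C\|w\|_\circ.$$
So $F$ is $C$-smooth in $\|\cdot\|_\circ$. The prox function $\frac12\log p\,\|\alpha-\beta\|_\circ^2$ is $1$-strongly convex in this norm. The dual norm is at most $e\sqrt s\|\cdot\|_\infty$, so
$$\sigma/\sqrt H\le CL^2\sqrt{Jsp\log p}\,/(n\mu).$$

We show by induction that $\|\beta-\alpha_*\|_2\le D_j$ at the start of stage $j$. This holds for $j=0$. Since $\beta-\alpha_*$ is $2s$-sparse, $\alpha_*$ is feasible in stage $j$. Every feasible point is within $\ell_1$ distance $4e\sqrt sD_j$ of $\alpha_*$.

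Let $\bar F=\mathbb EF$. Symmetrization and contraction give
$$\mathbb E\sup_{\|w\|_1\le4e\sqrt sD_j}\big|(F-\bar F)(\alpha_*+w)-(F-\bar F)(\alpha_*)\big|\le CLD_j\sqrt{s\log p/n}.$$
Combine this with Lan's theorem and Markov's inequality. Except with probability $1/(20J)$,
$$\bar F(\hat\alpha)-\bar F(\alpha_*)\le\Lambda\Big(\frac{D_j^2}{H^2}+D_j\nu\Big)\le\frac{D_j^2}{100\kappa}\le\frac1{100}.$$

For $\|w\|_\Sigma\le1$, subgaussian tails give $\bar F(\alpha_*+w)-\bar F(\alpha_*)\ge\frac12\|w\|_\Sigma^2-n^{-2}$. By convexity, $\hat\alpha-\alpha_*$ lies in this unit ball. Hence $\|\hat\alpha-\alpha_*\|_\Sigma^2\le D_j^2/(25\kappa)$, and so $\|\hat\alpha-\alpha_*\|_2\le D_j/5$. Keeping the $s$ largest entries at most doubles this distance, which completes the induction.

In the last stage $D_j<400\Lambda\kappa\nu$, so $\Delta R=\widetilde O(\kappa\nu^2)$. ∎

### E.2 Proof of Theorem 4

We may assume $\Lambda\nu\le1/10$. Each batch then has enough clients for (F1).

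**The preconditioner.** The feasible set of (1) is convex. It is compact, because (1) bounds the diagonal of $M$. Suppose it contains $\Sigma$, and let $M$ be the maximizer. Differentiating $\log\det$ along the segment from $M$ to $\Sigma$ gives $\operatorname{tr}(M^{-1}\Sigma)\le p$.

For a $3s$-sparse $w\ne0$, let $m=w^\top Mw/\|w\|_\Sigma^2$, and define $m'$ likewise from $M'$. Applying (1) to both $M$ and $\Sigma$ gives
$$|m-1|\le(2m'+m+1)/100.\tag{4}$$

Under condition 1, (F1) makes $\Sigma$ feasible, and $m'=0$.

Under condition 2, we argue by induction. The initial matrix $M'=I$ satisfies the trace bound. Given the trace bound, (F2) shows that with high probability no message in the new batch is clipped. The privacy noise, restricted to any fixed subspace of dimension at most $3s$, is a Gaussian matrix of that dimension. By a union bound over supports, it changes $w^\top\widetilde\Sigma w$ by at most
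$$\widetilde O\Big(\frac{p\sqrt s}{n\mu}\Big)\,w^\top M'w\le\frac{w^\top M'w}{100}.$$
Together with (F1), this makes $\Sigma$ feasible, and the induction continues.

The initial ratio is at most $\kappa$, and (4) gives $(99-2m')/101\le m\le(101+2m')/99$. After $J$ steps, $m\in[0.95,1.05]$. Under either condition, we conclude that
$$\operatorname{tr}(M^{-1}\Sigma)\le p,\qquad|w^\top(M-\Sigma)w|\le\tfrac18\|w\|_\Sigma^2\quad\text{for all $3s$-sparse }w.\tag{5}$$

**The regression step.** Suppose $\|\beta-\alpha_*\|_\Sigma\le1$, as holds initially. The residual is then $O(1)$-subgaussian, and by (F2) there is no clipping with high probability. Write $g=M^{-1/2}\Sigma(\alpha_*-\beta)+e$.

Apply Bernstein's inequality to the sampling error and a Gaussian tail bound to the privacy noise. A net on each support gives, with high probability, $|\langle M^{1/2}w,e\rangle|\le\Lambda\nu\|w\|_\Sigma$ for all $2s$-sparse $w$.

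Let $\beta^+$ be the next iterate, and put $w=\beta^+-\alpha_*$. Comparing the objective at $\beta^+$ and at $\alpha_*$ yields
$$w^\top Mw\le2w^\top(\Sigma-M)(\alpha_*-\beta)+2\langle M^{1/2}w,e\rangle.$$
All the vectors involved are supported on a common set of size $3s$. So (5) gives
$$\tfrac78\|\beta^+-\alpha_*\|_\Sigma\le\tfrac14\|\beta-\alpha_*\|_\Sigma+2\Lambda\nu.$$
This preserves $\|\beta-\alpha_*\|_\Sigma\le1$. After $J$ steps the error is at most $(2/7)^J+4\Lambda\nu=\widetilde O(\nu)$. A union bound over the at most $2J$ rounds completes the proof. ∎
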